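\documentclass[a4paper,12pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{open}[theorem]{Open problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\textbf{When does Minesweeper have a threshold?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Solvability of Minesweeper is not a monotone property, so it need not have a threshold. We prove that it has one, among mine densities bounded away from $1$, on all connected graphs with $n$ vertices and maximum degree at most $(\frac12-\eta)\log n/\log\log n$, for any fixed $\eta>0$. In contrast, on some connected graphs of maximum degree at most $13\log n/\log\log n$, the game switches between solvable and unsolvable an unbounded number of times as the density grows. We also show that on every connected graph of maximum degree $\Delta-1$, the optimal winning probability is non-increasing up to density $1/(50\Delta^2)$, and that the order $\Delta^{-2}$ is best possible.
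\end{abstract}

{\small\noindent\textbf{Keywords:} Minesweeper, thresholds, monotonicity, polymer models}

\section{Introduction}

Minesweeper can be played on any graph. Some of the vertices, or \emph{cells}, hide a mine, and the goal is to reveal all the others. Revealing a mine loses the game, while revealing a safe cell shows how many of its neighbors are mines.

On the usual rectangular grid, the game is hard in the worst case~\cite{Kaye,SSR}. Random instances were considered by Mossel~\cite{Mossel}, who studied the search for an infinite safe path and discussed monotonicity issues for that model, and experimentally by Dempsey and Guinn~\cite{DG}. The closest work to ours is that of Louf~\cite{Louf}. He showed that on a square grid with $n$ cells, the game goes from solvable to unsolvable at mine density $n^{-1/6}$, when an ambiguous pattern with six mines appears.\footnote{The result is stated in~\cite{Louf} for all rectangles whose sides tend to infinity. Some restriction on the shape seems necessary, since the same pattern pushed against a side needs only four mines. We do not use the results of~\cite{Louf}, and ours apply to all rectangles.} He also observed that an extra mine can help the player, and that the game nevertheless behaves like a monotone one: with high probability, when mines are added one by one, from the first appearance of that pattern until the grid is half full, a copy of it is always present.

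Is this a feature of the grid, or of the game? Every non-trivial monotone property has a threshold, by the theorem of Bollob\'as and Thomason~\cite{BT}, and one does not need to know its obstructions to prove it. In this paper, we ask on which graphs the same is true of Minesweeper.

A \emph{board} is a finite connected graph $G$ with $n\geq 2$ cells. We write $\Delta$ for its maximum degree plus one, so that $\Delta=9$ in the usual game. Let $M_p$ be the random set of mines containing each cell independently with probability $p$, and let
\[W_G(p)=\max_{\text{algorithms }\A}\P(\A\text{ solves }M_p).\]
A sequence of boards with $n\to\infty$ \emph{has a threshold} if there is a sequence $p^*>0$ such that, for all sequences $p$ bounded away from $1$, we have $W_G(p)\to1$ if $p/p^*\to0$ and $W_G(p)\to 0$ if $p/p^*\to\infty$. (Some restriction near $1$ is needed, because a board full of mines is solved without a move.) Our main result determines, up to a constant factor, the degree at which thresholds can cease to exist.

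\begin{theorem}\label{thm_main}
Fix $\eta>0$.
\begin{itemize}
\item Every sequence of boards with $n\to\infty$ and $\Delta\leq(\frac12-\eta)\frac{\log n}{\log\log n}$ has a threshold $p^*=o(1)$.
\item Some sequence of boards with $n\to\infty$ and $\Delta\leq 13\frac{\log n}{\log\log n}$ has no threshold.
\end{itemize}
\end{theorem}

The first part comes from two inequalities that hold on each individual board.

\begin{theorem}\label{thm_mono}
For every board $G$ and all $0<p\leq q\leq\frac1{50\Delta^2}$,
\[W_G(p)\geq W_G(q)\qquad\text{and}\qquad 1-W_G(p)\leq 9\,\frac pq\cdot\frac{1-W_G(q)}{W_G(q)}.\]
\end{theorem}

In particular, on every rectangular grid the winning probability is exactly monotone on the fixed interval $[0,1/4050]$. The order $\Delta^{-2}$ in Theorem~\ref{thm_mono} cannot be improved. Indeed, on the boards that we build for Theorem~\ref{thm_main}, starting from a density of order $\Delta^{-2}$ and repeatedly multiplying it by $20$ makes the winning probability alternate between $o(1)$ and $1-o(1)$ (Theorem~\ref{thm_alt}). Note that we put no bound on the running time of algorithms, and that our theorems do not say where the threshold of a given board lies.

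To prove Theorem~\ref{thm_mono}, we let a player at density $p$ add imaginary mines and follow an optimal algorithm for density $q$, in the spirit of Blackwell's comparison of experiments~\cite{Blackwell}. She cannot add them independently: an imaginary mine may land on a real one, and then she does not know what the clues should be. What she can do is check, at no risk, that a connected region around a revealed cell is empty, and put a whole group of mines there. We show that such operations suffice to turn $M_p$ into an exact sample of $M_q$. The tools for this come from polymer models: we use equations of Kirkwood--Salsburg type as in Gruber and Kunz~\cite{GK}, with exponential weights as in Koteck\'y and Preiss~\cite{KP}.

Section~\ref{sec_def} contains the definitions. In Section~\ref{sec_islands}, the technical core of the paper, we find the rates at which imaginary mines must be added. Section~\ref{sec_proof} deduces Theorem~\ref{thm_mono} and the first part of Theorem~\ref{thm_main}. Boards without a threshold are built in Section~\ref{sec_alt}.

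\section{Definitions}\label{sec_def}

Let $G$ be a board with set of cells $V$. The \emph{neighborhood} $N(v)$ consists of $v$ and the cells adjacent to it, so $\Delta=\max_v|N(v)|$. For $S\subseteq V$ we set $N(S)=\bigcup_{v\in S}N(v)$. A \emph{mine assignment} is a set $M\subseteq V$. A cell $v\notin M$ is \emph{safe}, and its \emph{clue} is $|M\cap N(v)|$. An \emph{algorithm} reveals hidden cells one at a time, as a function of the clues seen so far. It \emph{solves} $M$ if it reveals all safe cells before revealing any mine. We abbreviate ``with probability tending to $1$'' as \emph{whp}.

\begin{remark}
By averaging, allowing algorithms to use independent randomness does not change $W_G$. As a maximum of finitely many polynomials, $W_G$ is continuous. Every algorithm solves $M=\varnothing$ and $M=V$, so $W_G$ is positive and $W_G(0)=1$.
\end{remark}

To \emph{flood} from a safe cell $v$ is to reveal $v$ and, recursively, all neighbors of each cell with clue $0$ met in this way. Flooding never hits a mine. It finds the connected component of $v$ in $V\setminus N(M)$, which we take to be empty if $v\in N(M)$. For $B\subseteq V$, let
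\[Z_B(M)=\one[M\cap N(B)=\varnothing].\]
If $B$ is connected and contains $v$, then $Z_B(M)=1$ exactly when $B$ lies in that component. So \emph{flooding from $v$ determines $Z_B(M)$ for all connected $B\ni v$}.

Say that two cells are \emph{close} if their neighborhoods intersect. An \emph{island} is a non-empty set of cells that is connected for this relation (a variant of the notion used in~\cite{Louf}). The letters $\gamma,\delta$ always denote islands. Note that $N(\gamma)$ is connected in $G$. The \emph{islands of $M$} are the maximal islands contained in $M$. They partition $M$, and their neighborhoods are disjoint. We say that $\gamma$ \emph{fits} $M$ if $Z_{N(\gamma)}(M)=1$, that is, if $N(\gamma)\cap N(M)=\varnothing$. In that case the islands of $M\cup\gamma$ are $\gamma$ and those of $M$.

Finally, we set
\[p_0=\frac1{50\Delta^2},\qquad \theta=\frac p{1-p},\qquad \eps=5\theta\Delta^2 .\]
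Thus $\mu_p(M):=\P(M_p=M)=\theta^{|M|}(1+\theta)^{-n}$. For $p\leq p_0$ we have $\theta\Delta^2<0.0202$ and $\eps<1/9$.

\section{Adding islands}\label{sec_islands}

We want to raise the density continuously, by adding each island $\gamma$ at some rate $\theta^{|\gamma|}r_\gamma(M)$. In the following proposition, (i) says that the player can compute these rates, (ii) that they are non-negative and vanish unless $\gamma$ fits, and (iii) will be the forward equation of the process.

\begin{proposition}\label{prop_rates}
For $0<p\leq p_0$, there are functions $r_\gamma$ on mine assignments, depending continuously on $p$, such that:
\begin{itemize}
\item[(i)] $r_\gamma$ is a linear combination of the $Z_B$ with $B\supseteq N(\gamma)$ connected;
\item[(ii)] $(1-2\eps)|\gamma|Z_{N(\gamma)}\leq r_\gamma\leq 2|\gamma|Z_{N(\gamma)}$;
\item[(iii)] for every $M\subseteq V$,
\[|M|-np=\sum_{\gamma\text{ island of }M}r_\gamma(M\setminus\gamma)-\sum_\gamma\theta^{|\gamma|}r_\gamma(M).\]
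\end{itemize}
\end{proposition}

The assumption $p\leq p_0$ enters through a counting estimate.

\begin{lemma}\label{lem_count}
If $p\leq p_0$, then for every cell $b$,
\[\sum_{\gamma:\ b\in N(\gamma)}|\gamma|(e\theta)^{|\gamma|}\leq\frac\eps\Delta .\]
\end{lemma}

\begin{proof}
Such an island has a spanning tree, for the closeness relation, rooted in $N(b)$. There are at most $4^{k-1}$ rooted plane trees with $k$ vertices, and each cell is close to at most $\Delta^2$ cells. So at most $\Delta(4\Delta^2)^{k-1}$ islands of size $k$ contribute, and the sum is at most $e\theta\Delta(1-4e\theta\Delta^2)^{-2}\leq5\theta\Delta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop_rates}}

For an island $\gamma$ and a connected set $B\supseteq N(\gamma)$, let
\begin{align}
g_{B,\gamma}(M)&=\one[M\cap N(B)=\gamma]-\theta^{|\gamma|}Z_B(M)\notag\\
&=\one[\gamma\text{ is an island of }M]\,Z_B(M\setminus\gamma)-\theta^{|\gamma|}Z_B(M).\label{eq_g}
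\end{align}
By the first expression, $g_{B,\gamma}$ has mean zero under $\mu_p$. By the second, our task is to write $|M|-np$ as a suitable combination of these functions. We first do so for the centered functions $\widetilde Z_B=Z_B-\E Z_B(M_p)$.

Let $\mathcal B$ be the family of non-empty connected sets of cells. For each $B\in\mathcal B$, fix a cell $b(B)\in B$ such that $B^-=B\setminus\{b(B)\}$ is connected or empty. Let $\Gamma(B)$ be the set of islands with $N(\gamma)\cap B=\{b(B)\}$. Define a matrix $T$ indexed by $\mathcal B$ by
\[TF(B)=F(B^-)-\sum_{\gamma\in\Gamma(B)}\theta^{|\gamma|}F(B\cup N(\gamma)),\]
with the convention $F(\varnothing)=0$, and let $\overline T$ be the same matrix with a plus sign. Set $\lambda=1+1/\Delta$. For $\gamma\in\Gamma(B)$, the set $B\cup N(\gamma)$ is the disjoint union of $B^-$ and $N(\gamma)$, and $|N(\gamma)|\leq\Delta|\gamma|$, hence
\begin{equation}\label{eq_weight}
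\lambda^{|B\cup N(\gamma)|}\leq\lambda^{|B|-1}e^{|\gamma|}.
\end{equation}

\begin{lemma}\label{lem_KS}
Let $H_B=\sum_{\gamma\in\Gamma(B)}g_{B\cup N(\gamma),\gamma}$. As vectors indexed by $\mathcal B$, we have $\widetilde Z=-\sum_{k\geq0}T^kH$. Moreover $\sum_k\overline T^k$ converges uniformly for $p\leq p_0$.
\end{lemma}

\begin{proof}
The function $Z_{B^-}-Z_B$ is the indicator of $N(M)\cap B=\{b(B)\}$. On this event, exactly one island of $M$ has a neighborhood meeting $B$, and it belongs to $\Gamma(B)$. Therefore
\[Z_{B^-}(M)-Z_B(M)=\sum_{\gamma\in\Gamma(B)}\one\big[M\cap N(B\cup N(\gamma))=\gamma\big].\]
Subtracting the means gives $\widetilde Z=T\widetilde Z-H$. By~\eqref{eq_weight} and Lemma~\ref{lem_count}, the positive vector $F_0(B)=\lambda^{|B|}$ satisfies $\overline TF_0\leq\frac{1+\eps/\Delta}{1+1/\Delta}F_0$. Since $\eps<1/9$, the powers of $\overline T$ decay geometrically, and we can iterate.
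\end{proof}

Next we bound the total weight that one island $\delta$ receives in this expansion.

\begin{lemma}\label{lem_super}
Fix $\delta$, and let $d(B)=\one[b(B)\in N(\delta)]$. Then
\[\sum_\gamma|\gamma|\theta^{|\gamma|}\sum_{k\geq0}\big(\overline T^kd\big)(N(\gamma))\leq2\eps|\delta|.\]
\end{lemma}

\begin{proof}
For $u:V\to[0,\infty)$, write $u(S)=\sum_{v\in S}u(v)$ and
\[Ku(b)=\sum_{\gamma:\ b\in N(\gamma)}(e\theta)^{|\gamma|}u(N(\gamma)).\]
Lemma~\ref{lem_count} gives
\begin{equation}\label{eq_u}
\sum_\gamma|\gamma|(e\theta)^{|\gamma|}u(N(\gamma))\leq\frac\eps\Delta u(V),
\end{equation}
and hence $(Ku)(V)\leq\eps u(V)$. So we may take $u=\sum_{k\geq0}K^k\one_{N(\delta)}$, which satisfies $u=\one_{N(\delta)}+Ku$ and $u(V)\leq2\Delta|\delta|$.

Let $F(B)=\lambda^{|B|}u(B)$. With $b=b(B)$, we get from~\eqref{eq_weight} and Lemma~\ref{lem_count} that
\begin{align*}
d(B)+\overline TF(B)&\leq\lambda^{|B|-1}\Big(\one_{N(\delta)}(b)+(1+\eps/\Delta)\,u(B^-)+Ku(b)\Big)\\
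&\leq\lambda^{|B|-1}\big(u(b)+\lambda u(B^-)\big)\leq F(B).
\end{align*}
Iterating, $\sum_k\overline T^kd\leq F$. As $F(N(\gamma))\leq e^{|\gamma|}u(N(\gamma))$, the claim follows from~\eqref{eq_u}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_rates}]
The sizes of the islands of $M$ add up to $|M|$. Centering this identity gives
\[|M|-np=\sum_\gamma|\gamma|\,g_{N(\gamma),\gamma}(M)+\sum_\gamma|\gamma|\theta^{|\gamma|}\widetilde Z_{N(\gamma)}(M).\]
Lemma~\ref{lem_KS} expands the second sum as $\sum_{B,\delta}c_{B,\delta}\,g_{B,\delta}(M)$, over connected $B\supseteq N(\delta)$, with coefficients continuous in $p$. Each $H_B$ has at most one term with second index $\delta$, and has none unless $b(B)\in N(\delta)$. Hence $\sum_B|c_{B,\delta}|\leq2\eps|\delta|$ by Lemma~\ref{lem_super}. Set
\[r_\delta=|\delta|Z_{N(\delta)}+\sum_Bc_{B,\delta}Z_B .\]
Then (i) holds by construction, (ii) holds because $0\leq Z_B\leq Z_{N(\delta)}$, and (iii) follows from~\eqref{eq_g}.
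\end{proof}

\subsection{Discussion}

In the example of~\cite{Louf}, the helpful mine is added next to an ambiguous pattern. Proposition~\ref{prop_rates} will let us raise the density without ever modifying an existing island, so that this never happens. The method needs islands to be small. On general boards this is a true limitation, by Theorem~\ref{thm_alt}, but on the usual grid it may not be.

\begin{open}
Is $W_G$ non-increasing on $[0,1/2]$ for every rectangular grid $G$?
\end{open}

\section{Proof of monotonicity and of the threshold}\label{sec_proof}

\subsection{Preliminaries}

Fix $0<p\leq q\leq p_0$. We parametrize the densities between $p$ and $q$ by the time $t=\log\theta\in[t_p,t_q]$. In this subsection $\theta$, $\eps$, $r_\gamma$ and $\mu$ refer to the density at time $t$.

The \emph{island process} $(M^t)$ is the Markov chain that starts from $M_p$ at time $t_p$ and jumps from $M$ to $M\cup\gamma$ at rate $\theta^{|\gamma|}r_\gamma(M)$. We have $\partial_t\mu(M)=\big(|M|-\frac{n\theta}{1+\theta}\big)\mu(M)$, and $\theta^{|\gamma|}\mu(M\setminus\gamma)=\mu(M)$ for $\gamma\subseteq M$. So Proposition~\ref{prop_rates}(iii), multiplied by $\mu(M)$, says that $\mu$ solves the forward equation of this chain. Thus $M^t$ has law $\mu$ at all times, and \emph{we take $M_q=M^{t_q}$ from now on}.

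A \emph{move} is a map $\phi$ of the following kind, for a fixed island $\gamma$. It sends $M$ to $M\cup\gamma$ or to $M$, the choice depends only on the values $Z_B(M)$ for connected $B\supseteq N(\gamma)$, and $\gamma$ is only added when it fits. To construct the island process, take for each $\gamma$ an independent Poisson process of unit intensity on $[t_p,t_q]\times[0,2|\gamma|]$. At each point $(t,y)$, in order of time, add $\gamma$ if $\theta^{|\gamma|}r_\gamma(M)>y$. Consequently,
\[M_q=\Phi(M_p),\]
where $\Phi$ is a random composition of finitely many moves, independent of $M_p$.

The first lemma says that someone playing on $M$ can pretend to play on $\Phi(M)$. An \emph{oracle} for $M$, when queried on a cell, answers ``mine'' or gives its clue.

\begin{lemma}\label{lem_sim}
Let $\Phi$ be a finite composition of moves. There is a procedure, depending only on $\Phi$, that implements an oracle for $\Phi(M)$ from an oracle for $M$, with the following properties.
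\begin{itemize}
\item When asked about $v$, it queries $v$, and every other cell that it queries lies outside $M$.
\item If $M\neq\varnothing,V$, then once it has been asked about all cells of $V\setminus\Phi(M)$, it has queried all cells of $V\setminus M$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider first one move $\phi$, with island $\gamma$. When asked about $v$, query $v$. If $v\in M$ or $v\notin N(\gamma)$, pass on the answer, which is also correct for $\phi(M)$. Otherwise, flood from $v$. This determines whether $\gamma$ is added, and so gives the answer for $\phi(M)$. The first property is clear, and so is the second if $\phi(M)=M$.

Suppose that $\gamma$ is added and $M\neq\varnothing$. Then $\gamma\neq V$, so by connectedness there is a cell $v\in N(\gamma)\setminus\gamma$. Since $\gamma$ fits $M$, we have $v\notin\phi(M)$, and flooding from $v$ queries all of $N(\gamma)$. This proves the second property. It also shows that $M\neq\varnothing,V$ implies $\phi(M)\neq\varnothing,V$, so both properties are preserved when we compose these procedures.
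\end{proof}

We also need to know that the island process forgets its starting point. For this we prove a Poincar\'e inequality, using the birth and death dynamics of Fern\'andez, Ferrari and Garcia~\cite{FFG} and the standard Lipschitz argument for spectral gaps (see~\cite[Theorem 13.1]{LP}). Write $\nabla_\gamma f(M)=f(M\cup\gamma)-f(M)$.

\begin{lemma}\label{lem_poincare}
If $M$ has law $\mu$, then for every real function $f$,
\[\E\sum_{\gamma\text{ fits }M}\theta^{|\gamma|}\big(\nabla_\gamma f(M)\big)^2\geq(1-\eps)\Var f(M).\]
\end{lemma}

\begin{proof}
Consider the chain that deletes each island at rate $1$ and adds each fitting island $\gamma$ at rate $\theta^{|\gamma|}$. It is irreducible and reversible for $\mu$, and the left-hand side is its Dirichlet form. Let $\mathcal L$ be its generator. It suffices to show that $\mathcal Lf=-\beta f$, with $f$ non-constant, implies $\beta\geq1-\eps$.

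Multiply $f$ by a constant so that $|\nabla_\delta f(M')|\leq|\delta|$ whenever $\delta$ fits $M'$, and $\nabla_\gamma f(M)=|\gamma|$ for some $\gamma$ fitting some $M$. We list the contributions to $\mathcal Lf(M\cup\gamma)-\mathcal Lf(M)=-\beta|\gamma|$.
\begin{itemize}
\item Deleting $\gamma$ contributes $-|\gamma|$.
\item Deleting an island $\delta$ of $M$ contributes $\nabla_\gamma f(M\setminus\delta)-\nabla_\gamma f(M)\leq0$.
\item Adding a $\delta$ that fits $M\cup\gamma$ contributes $\theta^{|\delta|}(\nabla_\gamma f(M\cup\delta)-\nabla_\gamma f(M))\leq0$.
\item Adding a $\delta$ that fits only $M$ contributes at most $|\delta|\theta^{|\delta|}$.
\end{itemize}
In the last case $N(\delta)$ meets $N(\gamma)$, so these terms total at most $\eps|\gamma|$ by Lemma~\ref{lem_count}. Hence $\beta\geq 1-\eps$.
\end{proof}

\begin{lemma}\label{lem_forget}
Let $\rho=\frac{3p}{2q}$.
\begin{itemize}
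\item[(a)] For all $v\in M\subseteq V$, we have $\P(v\in M_p\mid M_q=M)\leq\rho$.
\item[(b)] For every real function $f$, we have $\Var\E[f(M_q)\mid M_p]\leq\rho\Var f(M_q)$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\eps=5\Delta^2e^t$, its integral over $[t_p,t_q]$ is less than $1/9$. Hence
\begin{equation}\label{eq_int}
\exp\Big(-\int_{t_p}^{t_q}(1-3\eps)\,dt\Big)\leq e^{1/3}\,\frac{p(1-q)}{q(1-p)}\leq\rho .
\end{equation}

Run backwards in time, the island process deletes an island $\gamma$ of $M$ at rate
\[\frac{\mu(M\setminus\gamma)}{\mu(M)}\,\theta^{|\gamma|}r_\gamma(M\setminus\gamma)=r_\gamma(M\setminus\gamma)\geq1-2\eps.\]
The island containing $v$ stays unchanged until it is deleted, so (a) follows from~\eqref{eq_int}.

For (b), let $f_t(M)=\E[f(M_q)\mid M^t=M]$. Then $f_t(M^t)$ is a martingale, and
\[\frac d{dt}\Var f_t(M^t)=\E\sum_\gamma\theta^{|\gamma|}r_\gamma(M^t)\big(\nabla_\gamma f_t(M^t)\big)^2\geq(1-3\eps)\Var f_t(M^t)\]
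by Proposition~\ref{prop_rates}(ii) and Lemma~\ref{lem_poincare}. We integrate and use~\eqref{eq_int} again.
\end{proof}

\subsection{Low densities}

\begin{proof}[Proof of Theorem~\ref{thm_mono}]
Let $\A$ be an optimal deterministic algorithm at density $q$, and let $w=W_G(q)$. If $\A$ does not solve $M$, let $\kappa(M)$ be the first mine that it reveals.

A player facing $M_p$ makes an \emph{attempt} as follows. She samples $\Phi$ and runs $\A$ on $M_q=\Phi(M_p)$ through Lemma~\ref{lem_sim}, revealing each queried cell that is still hidden. She stops when $\A$ picks a cell of $M_q$ or runs out of cells. Leaving aside $M_p\in\{\varnothing,V\}$, where she wins anyway, there are three outcomes:
\begin{itemize}
\item $\A$ solves $M_q$, and then she has solved $M_p$;
\item $\A$ fails and $\kappa(M_q)\in M_p$, and then she has hit a real mine;
\item $\A$ fails and $\kappa(M_q)\notin M_p$, and then she has hit no real mine.
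\end{itemize}
The first outcome has probability $w$, which proves $W_G(p)\geq w$.

After the third outcome, she can make a new attempt with an independent $\Phi$. Let $h$ and $\ell$ be the conditional probabilities of the first two outcomes given $M_p$. As the number of allowed attempts tends to infinity, her conditional winning probability is at least $h/(h+\ell)-o(1)$ whenever $h>0$. We have $\E h=w$, and Lemma~\ref{lem_forget} gives
\[\E\ell\leq\rho(1-w),\qquad\Var h\leq\rho w(1-w).\]
By Chebyshev's inequality,
\[1-W_G(p)\leq\P(h<w/2)+\frac2w\E\ell\leq6\rho\,\frac{1-w}w=9\,\frac pq\cdot\frac{1-w}w.\qedhere\]
\end{proof}

\subsection{High densities}

When the degree is small, a crude obstruction covers all the remaining densities.

\begin{lemma}\label{lem_high}
Fix $\eta>0$ and $c<1$. If $n\to\infty$ and $\Delta\leq(\frac12-\eta)\frac{\log n}{\log\log n}$, then $W_G(p)\to0$ uniformly for $(\log n)^{-2}\leq p\leq c$.
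\end{lemma}

\begin{proof}
Greedily choose at least $n/\Delta^2$ cells with disjoint neighborhoods. Call a chosen cell \emph{buried} if all cells adjacent to it are mines. These events are independent and have probability at least $p^\Delta\geq n^{2\eta-1}$. So whp the number $J$ of buried cells is at least $n^\eta$.

Condition on the set of buried cells and on the contents of all other cells. The buried cells are still mines independently with probability $p$, and no clue depends on their contents. So a deterministic algorithm, until it hits a mine, reveals them in a fixed order. It can only win if the safe ones come first. This requires the first $\lfloor J/2\rfloor$ to be all safe or the last $\lfloor J/2\rfloor$ to be all mines, which has probability at most $(1-p)^{\lfloor J/2\rfloor}+p^{\lfloor J/2\rfloor}=o(1)$.
\end{proof}

\subsection{The threshold}

We now prove the first part of Theorem~\ref{thm_main}. For large $n$ we have $(\log n)^{-2}\leq p_0$. By Lemma~\ref{lem_high} and continuity, there is $0<p^*\leq(\log n)^{-2}$ with $W_G(p^*)=1/2$. Theorem~\ref{thm_mono} gives
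\[W_G(p)\geq1-9\,\frac p{p^*}\quad\text{for }p\leq p^*,\qquad W_G(p)\leq18\,\frac{p^*}p\quad\text{for }p^*\leq p\leq p_0 .\]
Densities above $p_0$ and bounded away from $1$ are covered by Lemma~\ref{lem_high}. Hence $p^*$ is a threshold.\qed

\section{Boards without a threshold}\label{sec_alt}

In this section $L$ tends to infinity along the powers of $20$.

\begin{theorem}\label{thm_alt}
There are boards $G_L$ with $n=L^{(3+o(1))L}$ and $\Delta=38L+4$ such that, for every fixed integer $j\geq0$,
\[W_{G_L}\big(20^jL^{-2}\big)\longrightarrow\begin{cases}0&\text{if $j$ is even,}\\1&\text{if $j$ is odd.}\end{cases}\]
\end{theorem}

This implies the second part of Theorem~\ref{thm_main}. Indeed, $\Delta\sim\frac{38}3\log n/\log\log n$. By the case $j=0$, a threshold would satisfy $p^*=O(L^{-2})$. But if $j\to\infty$ slowly enough along odd integers, then $p=20^jL^{-2}$ satisfies $p\to0$, $p/p^*\to\infty$ and $W_{G_L}(p)\to1$.

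The board consists of a lobby and of many rooms, each guarded by $L$ locks. Three mines can jam a lock, and one more mine, in any of a large number of places, releases it.

\subsection{The construction}

Let $D=32L$. A \emph{hall} is the Cartesian product of the hypercube $\{0,1\}^D$ with a path. Its copies of the hypercube are called \emph{slices}, and the origin of each slice is a \emph{port}. Only ports will have neighbors outside their hall.

For an integer $m$, let $\mathcal T=\{\sigma\in(\Z/m\Z)^3:\sigma_1+\sigma_2+\sigma_3=0\}$. It has $m^2$ elements, any two of which agree in at most one coordinate. A \emph{lock of size $m$} is a set of $2m^2+6m$ pairwise non-adjacent cells:
\begin{itemize}
\item two cells $a_\sigma$ and $b_\sigma$ for each $\sigma\in\mathcal T$;
\item for each $s\in\{1,2,3\}$, a set $Y_s$ made of $m$ cells $z_{s,x}$, for $x\in\Z/m\Z$, and of $m$ \emph{spare} cells.
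\end{itemize}
Its \emph{tests} are the three sets $Y_s$ and the $6m$ sets
\[A_{s,x}=(Y_s\setminus\{z_{s,x}\})\cup\{a_\sigma:\sigma_s=x\},\qquad B_{s,x}=(Y_s\setminus\{z_{s,x}\})\cup\{b_\sigma:\sigma_s=x\}.\]
The \emph{value} of a test is the number of mines in it.

The board $G_L$ has one hall called the \emph{lobby}. For each $m\in\{20,20^2,\dots,L\}$, it also has $R_m=\lceil(e^4m^3)^L\rceil$ halls called \emph{rooms of type $m$}, each with its own $L$ locks of size $m$. They are connected as follows.
\begin{itemize}
\item Each cell of a lock is joined to its own $D$ consecutive ports in the corresponding room.
\item Each test has its own three ports in the lobby, each joined to all cells of the test.
\end{itemize}
The length of each hall is chosen so that every port is used exactly once.

The board is connected. Each room, with its locks and their share of the lobby, has $2^DL^{O(1)}$ cells, so $n=L^{(3+o(1))L}$. A test has at most $3L$ cells, and a cell belongs to at most $2L+1$ tests. The largest neighborhoods are thus those of the spare cells in locks of size $L$, and $\Delta=1+D+3(2L+1)=38L+4$.

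From now on $j$ is fixed and $p=20^jL^{-2}$. Implicit constants may depend on $j$.

\subsection{Unsolvable densities}

Let $j$ be even and $m=L/20^{j/2}$, so that $p=m^{-2}$. A lock of size $m$ is \emph{jammed} if its set of mines either consists of one spare cell from each $Y_s$, or equals $\{z_{1,\sigma_1},z_{2,\sigma_2},z_{3,\sigma_3},a_\sigma,b_\sigma\}$ for some $\sigma\in\mathcal T$. In all these configurations every test has value $1$, and every cell of the lock is a mine in at least one of them.

For large $L$ we have $(1-p)^{2m^2+6m}\geq e^{-3}$. So a lock is jammed with probability at least $e^{-3}(mp)^3=e^{-3}m^{-3}$. Given that it is jammed, each of its cells is a mine with probability at least $\xi=e^{-3}p^5$.

A \emph{unit} is a room of type $m$ together with its locks. It is \emph{sealed} if all its locks are jammed, which has probability $\alpha\geq(e^3m^3)^{-L}$. Condition on which units are sealed and on all mines outside the sealed units. The contents of the sealed units are then independent, and the content of one of them affects no clue outside it. Therefore, whatever has been seen before, the first cell that an algorithm reveals in a sealed unit is a mine with probability at least $\xi$. (For a cell of the room, this probability is $p\geq\xi$.)

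Every sealed unit contains a safe cell, so a winning algorithm has to enter all of them safely. Their number $S$ is binomial with parameters $R_m$ and $\alpha$, hence
\[W_{G_L}(p)\leq\E(1-\xi)^S=(1-\xi\alpha)^{R_m}\leq\exp(-\xi e^L)=o(1).\]

\subsection{Solvable densities}

Let $j$ be odd. We first show that halls are easy to solve once entered. A \emph{zero} is a cell of a hall that is not a port and has no mine in its neighborhood.

\begin{lemma}\label{lem_halls}
Whp, in every hall, flooding from any zero reveals all safe cells of that hall.
\end{lemma}

\begin{proof}
For a set $Q$ of cells in a hall and $1\leq i\leq D$, let $Q^i$ be its image under flipping the $i$-th hypercube coordinate. We claim that whp:
\begin{itemize}
\item[$(*)$] for every connected set $Q$ of at most four cells of a hall, there is an $i$ such that $Q^i$ is disjoint from $Q$ and contains no port, and $N(Q^i)\setminus Q$ contains no mine.
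\end{itemize}
For a given $Q$, the first two requirements exclude at most $6+4$ values of $i$. Among the other values, a cell outside $Q$ lies in $N(Q^i)$ for at most $8$, namely two for each cell of $Q$. So failure requires at least $r=\lceil(D-10)/8\rceil=4L-1$ mines in a given set of at most $4D(D+3)$ cells. This has probability at most
\[\big(4eD(D+3)p/r\big)^r=L^{-(4-o(1))L}.\]
There are $nL^{O(1)}$ sets $Q$, so the claim follows from a union bound.

Assume $(*)$, and work inside one hall. For each cell $x$, let $x'=x$ if $x$ is safe, and otherwise let $x'$ be a safe neighbor, which exists by $(*)$ for $Q=\{x\}$. For adjacent $x,y$, apply $(*)$ to $Q=\{x',x,y,y'\}$. The set $Q^i$ is safe, connected, and adjacent to both $x'$ and $y'$. As the hall is connected, it follows that its safe cells form a connected set.

Similarly, for each safe $x$, let $x''=x$ if $x$ is a zero, and otherwise let $x''$ be a neighboring zero, again given by $(*)$. For adjacent safe $x,y$, the set $Q=\{x'',x,y,y''\}$ is safe, so the set $Q^i$ given by $(*)$ consists of zeros. Hence the zeros form a connected set, whose neighborhood contains all safe cells of the hall.
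\end{proof}

We turn to the locks. Let $v$ be a cell of a lock, let $y$ be the second of its $D$ room ports, and let $y'$ be a fixed neighbor of $y$ in the same slice. We call $v$ \emph{useful} if the room has no mine among these $D$ ports or in $N(y)\cup N(y')$. This concerns at most $4D$ cells, all in the slices of the ports of $v$. So cells fail to be useful with probability at most $4Dp=O(1/L)$, independently of each other and of the contents of the locks and of the lobby. If $v$ is safe and useful, then flooding from $y$ reaches the zero $y'$.

A cell of a lock is \emph{certified} if it is safe in every configuration of the lock that has the same test values as the true one. A lock is \emph{open} if each of its tests has a safe lobby port, and one of its cells is both certified and useful. Different locks are open independently, since these events depend on disjoint sets of cells.

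\begin{lemma}\label{lem_open}
For large $L$ and all $m\in\{20,20^2,\dots,L\}$, a lock of size $m$ fails to be open with probability at most $e^{-5}m^{-3}$.
\end{lemma}

\begin{proof}
Let $\omega=pm^2$. Since $j$ is odd, either $\omega\leq1/20$ or $20\leq\omega\leq20^j$.

The probability that some test has no safe lobby port, or that some $Y_s$ has no useful cell, is at most
\[9mp^3+3(4Dp)^{2m}=o(L^{-3}),\]
which is $o(m^{-3})$ uniformly in $m$. Outside this event, the lock is open as soon as some $Y_s$ has value $0$, because all cells of that $Y_s$ are then certified. The event $E$ that all three sets $Y_s$ contain a mine has probability at most $(2mp)^3=8\omega^3m^{-3}$. This settles the case $\omega\leq1/20$, as $8\omega^3\leq10^{-3}<e^{-5}$.

Suppose now that $20\leq\omega\leq20^j$, so that $m=\Theta(L)$, and condition on $E$. With probability at least $1-e^{-\omega}$, some $a_\sigma$ is a mine. Take the first such $\sigma$ in a fixed order and condition on it too. The other cells $a_\tau$ are then mines independently, each with probability at most $p$. Let $X_s=\{\tau_s:a_\tau\text{ is a mine}\}$. With conditional probability $1-O(1/L)$, the following hold:
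\begin{enumerate}
\item each $Y_s$ contains exactly one mine, which is not $z_{s,\sigma_s}$;
\item no $b_\tau$ such that $\tau$ agrees with $\sigma$ in some coordinate is a mine;
\item no $\tau\in\mathcal T\setminus\{\sigma\}$ satisfies $\tau_1=\sigma_1$, $\tau_2\in X_2$ and $\tau_3\in X_3$;
\item $b_\sigma$ is useful.
\end{enumerate}
Indeed, the first two fail with probability $O(mp+1/m)$ and the last with probability $O(1/L)$. In the third, there are fewer than $m$ candidates $\tau$, all with $\tau_2\neq\sigma_2$ and $\tau_3\neq\sigma_3$. Each requires either a mine at $a_\tau$, or two distinct mines other than $a_\sigma$, each among $m$ given cells. So it fails with probability at most $m(p+m^2p^2)=O(1/L)$.

We claim that properties 1--3 make $b_\sigma$ certified. Suppose that a configuration $M'$ has the true test values and contains $b_\sigma$. By properties 1 and 2, the tests $Y_s$ and $B_{s,\sigma_s}$ both have value $1$, which forces $M'\cap Y_s=\{z_{s,\sigma_s}\}$ for each $s$. The test $A_{1,\sigma_1}$ has value at least $2$, so $M'$ contains some $a_\tau$ with $\tau\neq\sigma$ and $\tau_1=\sigma_1$. For $s=2,3$ we have $\tau_s\neq\sigma_s$, so $A_{s,\tau_s}$ contains two mines of $M'$, namely $a_\tau$ and $z_{s,\sigma_s}$. It therefore contains two true mines, at most one of which is in $Y_s$. Thus $\tau_s\in X_s$ for $s=2,3$, contradicting property 3.

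Altogether, the lock fails to be open with probability at most $(8\omega^3e^{-\omega}+o(1))m^{-3}$, and $8\omega^3e^{-\omega}<10^{-3}$ for $\omega\geq20$.
\end{proof}

By Lemma~\ref{lem_open}, the expected number of rooms without an open lock is at most
\[\sum_mR_m(e^{-5}m^{-3})^L\leq2Le^{-L}=o(1).\]
Also, whp every cell of every lock has a safe room port, since $np^D=o(1)$, and a fixed non-port cell of the lobby is a zero, since $Dp=o(1)$. On these events and that of Lemma~\ref{lem_halls}, the following algorithm solves the board.
\begin{enumerate}
\item Flood from the fixed cell of the lobby. The cells of the lobby that remain hidden are exactly its mines.
\item In each lock whose tests all have a safe lobby port, read the test values from these ports, and reveal the certified cells.
\item For each certified cell $v$ revealed in this way, subtract the adjacent lobby mines from its clue. If the result is $0$, flood from the second room port of $v$. As every room has an open lock, this reveals all safe cells of all rooms.
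\item Determine the content of each cell of a lock from the clue of one of its safe room ports, and reveal it if it is safe.
\end{enumerate}
Hence $W_{G_L}(p)\to1$, which completes the proofs of Theorems~\ref{thm_alt} and~\ref{thm_main}.\qed

\end{document}
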